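# ON THE HESSIAN OF THE LAGRANGIAN FOR GLOBAL SOLUTIONS OF NONQUADRATIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

Yuan proved that a global solution of the strictly feasible Celis–Dennis–Tapia subproblem has a Lagrangian whose Hessian has at most one negative eigenvalue, one fewer than local theory allows. We extend this theorem to problems that are not quadratic. Consider a global solution of a twice continuously differentiable problem with $n$ variables, $m$ constraints and a bounded feasible set, at least one constraint being an inequality if $m=n$. There is a Fritz John multiplier for which the Hessian of the Lagrangian has at most $m-1$ negative eigenvalues, either at the solution or at a point of the convex hull of the feasible set where the Lagrangian is strictly smaller. If this Hessian is nonsingular on the hull, the bound holds at the solution. Examples show that the bound cannot be lowered and that the second point cannot be avoided.

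*Key words:* Global optimality conditions, Hessian of the Lagrangian, trust region subproblem, Morse index, linking.

## 1. Introduction

This paper concerns the global solutions of the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

subject to

$$h(x)\in K, \tag{1.2}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable, $m\ge1$, and $K\subset\mathbb R^m$ is closed and convex. Any system of $m$ equations and inequalities has this form. We denote the feasible set by $F$, and the number of negative eigenvalues of a symmetric matrix $H$ by $\operatorname{ind}H$. Norms are Euclidean.

A (Fritz John) *multiplier* at $x^*\in F$ is a nonzero pair $(\alpha,\lambda)\in[0,\infty)\times\mathbb R^m$ such that

$$\nabla L(x^*)=0,\qquad \lambda^{\mathrm T}(z-h(x^*))\le0\quad(z\in K), \tag{1.3}$$

where $L=\alpha f+\lambda^{\mathrm T}h$ is the Lagrangian. Local theory provides a multiplier with $\operatorname{ind}\nabla^2L(x^*)\le m$ at any local solution. See Arutyunov (1998), and Arutyunov and Karamzin (2007) for refinements at abnormal points.

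For quadratic problems more is known at a global solution. If the only constraint is a ball, the Hessian is positive semidefinite (Gay, 1981; Moré and Sorensen, 1983). The subproblem of Celis, Dennis and Tapia (1985) has a quadratic objective and the constraints

$$\|x\|\le\Delta,\qquad \|A^{\mathrm T}x+c\|\le\xi. \tag{1.4}$$

When (1.4) is strictly feasible, Yuan (1990, Theorems 2.1 and 2.4) proved that some multiplier gives at most one negative eigenvalue. Peng and Yuan (1997) treated two general quadratic constraints, Ai and Zhang (2009) characterized the absence of a duality gap, and Bomze and Overton (2015) gave conditions based on copositivity. Agrachev and Lerario (2012) and Blekherman and Dunbar (2024) relate such eigenvalue counts to the topology of systems of quadrics. All these results concern quadratic functions. Global conditions are also known for particular nonquadratic models, such as the regularized cubic polynomials of Zhu and Cartis (2025).

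Yuan's argument restricts the problem to a plane on which the Lagrangian is concave, and finds a second point where the two constraint curves meet. With a parity count the same argument extends to $m$ quadratic constraints, and that extension is not the point of this paper. The difficulty for general functions is that the directions of negative curvature vary from point to point, so there may be no such plane. Indeed the bound fails at the solution for a cubic objective subject to (1.4).

Our main result is that the theorem survives as a mean value theorem. If $F$ is bounded, and $K$ is unbounded in the case $m=n$, then for a suitable multiplier at a global solution the bound $m-1$ holds at some point of the convex hull of $F$. No constraint qualification is needed. For quadratic functions the Hessian is constant, and Yuan's theorems follow.

The tools are classical. The multiplier is constructed by a penalty method, as in Arutyunov's work. Linking goes back to Benci and Rabinowitz (1979), and its relation to Morse indices is developed by Lazer and Solimini (1988) and Chang (1993). The use of one-sided Hessian information to control homology is in the spirit of Andreotti and Frankel (1959). What we add is that a failure of Yuan's bound at a global solution forces a link, even for degenerate constraints, and that the point produced by the link can be confined to the convex hull.

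Section 2 contains the main theorem, examples of its sharpness, and versions for coercive problems, certain nonglobal solutions, redundant constraints and inexact multipliers. Some remarks follow in Section 3.

## 2. Properties of the problem

For a feasible point $x^*$ we write

$$\Gamma=\{x\mid h(x)=h(x^*)\}\subset F. \tag{2.1}$$

**Theorem 2.1.** *Let $x^*$ be a global solution of (1.1)–(1.2). Assume that $F$ is bounded and, if $m=n$, that $K$ is unbounded. Then there is a multiplier at $x^*$ for which one of the following holds.*

(a) $\operatorname{ind}\nabla^2L(x^*)\le m-1$.

(b) *$\operatorname{ind}\nabla^2L(x^*)=m$, $\alpha>0$, and every compact convex set $C\supset\Gamma$ contains a point $y$ such that $L(y)<L(x^*)$ and*

$$\operatorname{ind}\nabla^2L(y)\le m-1, \tag{2.2}$$

$$\nabla L(y)^{\mathrm T}(x-y)\le0\qquad(x\in C). \tag{2.3}$$

*In either case (2.2) holds at some point of the convex hull of $\Gamma$.*

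**Proof.** After translations we may assume that $x^*=0$, $f(0)=0$ and $h(0)=0\in K$. Let $B_\rho$ be the closed ball with centre $0$ and radius $\rho$. We prove four assertions, each stated in the generality that is needed later.

**Step 1.** *If $0$ is a local solution, there is a multiplier with $\operatorname{ind}\nabla^2L(0)\le m$ that has the following property. If the index equals $m$, then $\alpha>0$ and there is a closed $m$-dimensional disc $D$, centred at $0$, such that*

$$L(u)<0\ \text{ and }\ h(u)\ne0\quad(u\in D\setminus\{0\}),\qquad \deg(h,D,0)=\pm1. \tag{2.4}$$

Here $\deg$ is the Brouwer degree. Choose $\rho>0$ such that $f\ge0$ on $F\cap B_\rho$, and let $x_k$ minimize

$$f(x)+\|x\|^4+\tfrac k2\operatorname{dist}(h(x),K)^2$$

on $B_\rho$. The least value is at most zero. Thus every limit point of $(x_k)$ is feasible and satisfies $f(x)+\|x\|^4\le0$, which gives $x_k\to0$.

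Let $z_k$ be the projection of $h(x_k)$ onto $K$. Then $z_k\to0$, and $x_k$ also minimizes the $C^2$ function

$$P_k(x)=f(x)+\|x\|^4+\tfrac k2\|h(x)-z_k\|^2$$

on $B_\rho$. Let $(\alpha_k,\lambda_k)$ be the unit vector in the direction of $(1,k(h(x_k)-z_k))$. Passing to a subsequence, we let it converge to $(\alpha,\lambda)$. Put

$$L_k(x)=\alpha_k(f(x)+\|x\|^4)+\lambda_k^{\mathrm T}h(x),$$

and let $J_k$ be the Jacobian of $h$ at $x_k$. For large $k$ the point $x_k$ is interior to $B_\rho$, so

$$\nabla L_k(x_k)=0,\qquad \nabla^2L_k(x_k)+k\alpha_kJ_k^{\mathrm T}J_k\succeq0. \tag{2.5}$$

In particular $\operatorname{ind}\nabla^2L_k(x_k)\le m$. Also $\lambda_k^{\mathrm T}(z-z_k)\le0$ for $z\in K$. An upper bound on the index is preserved in the limit, so $(\alpha,\lambda)$ is a multiplier and $\operatorname{ind}\nabla^2L(0)\le m$.

Suppose that the index is $m$, and let $N$ be the span of the eigenvectors with negative eigenvalues. Choose $\delta\in(0,\rho/2)$ such that the Hessian of $L+\alpha\|x\|^4$ is negative definite on $N$ at every point of $B_{2\delta}$. The same is then true of $L$, and of $L_k$ for large $k$. Set $D=N\cap B_\delta$. For large $k$, strict concavity gives

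$$L(u)<0,\qquad L_k(x_k+u)<L_k(x_k)\qquad(u\in D\setminus\{0\}). \tag{2.6}$$

If $u\in D$ and $h(u)=0$, then $u$ is feasible and $L(u)=\alpha f(u)\ge0$, so $u=0$. Similarly, if $u\in D$ and $h(x_k+u)=h(x_k)$, then

$$L_k(x_k+u)-L_k(x_k)=\alpha_k\,[P_k(x_k+u)-P_k(x_k)]\ge0,$$

so $u=0$. Moreover $J_k$ is injective on $N$, by (2.5).

Hence the map $u\mapsto h(x_k+u)-h(x_k)$ has exactly one zero in $D$, and this zero is nondegenerate. Its degree is therefore $\pm1$. These maps converge uniformly on $D$ to $h$, which has no zero on $\partial D$. This proves (2.4).

Finally, if $\alpha=0$, then $\lambda^{\mathrm T}h<0$ on $\partial D$. The linear homotopy from $h$ to the constant $-\lambda$ would then show that the degree is zero. Thus $\alpha>0$.

**Step 2.** We use singular homology with coefficients modulo 2, reduced in dimension zero. Let $\Sigma\subset\mathbb R^n$ be an $(m-1)$-sphere and let $Z$ be a compact set disjoint from it. We say that $\Sigma$ *links* $Z$ if there is a closed ball $B\supset Z$ such that $\Sigma$ is not homologous in $\mathbb R^n\setminus Z$ to any cycle outside $B$, the zero cycle included. If $m<n$, every $(m-1)$-cycle outside $B$ bounds outside $B$, so the condition just says that $\Sigma$ does not bound in $\mathbb R^n\setminus Z$.

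*Let $D$ satisfy (2.4). Let $G:\mathbb R^n\to\mathbb R^m$ be continuous, agree with $h$ on $D$, and have a bounded zero set $Z$. If $m=n$, assume that outside some ball $G$ omits a closed half-line $R$ issuing from $0$. Then $\partial D$ links $Z$.*

Indeed $G$ maps $\mathbb R^n\setminus Z$ into $\mathbb R^m\setminus\{0\}$. Since the degree is odd, it sends $\partial D$ to the nonzero homology class in dimension $m-1$. On the other hand, it sends every $(m-1)$-cycle outside a large ball to zero. For $m<n$ this holds because the cycle bounds outside the ball. For $m=n$ it holds because $\mathbb R^m\setminus R$ is contractible.

**Step 3.** *Let $\Sigma$ link $Z$. Let $\Phi\in C^\infty(\mathbb R^n)$ have only nondegenerate stationary points, and suppose that*

$$\liminf_{\|x\|\to\infty}\|\nabla\Phi(x)\|>0,\qquad \max_\Sigma\Phi<\min_Z\Phi. \tag{2.7}$$

*Then $\Phi$ has a stationary point of index $m-1$ with value at most $\max_\Sigma\Phi$.*

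The stationary points are finite in number and the Palais–Smale condition holds. Write $\Phi^t=\{x\mid\Phi(x)\le t\}$. We use the basic theorem of Morse theory for such functions (Palais, 1963): if $s<t$ are regular values, then $\Phi^t$ is obtained from $\Phi^s$, up to homotopy, by attaching one $j$-cell for each stationary point of index $j$ with value in $(s,t)$.

Let $B$ be the ball in the definition of linking. Choose a regular value $s<\min_{B\cup\Sigma}\Phi$. Choose $t$ strictly between $\max_\Sigma\Phi$ and $\min_Z\Phi$, with no stationary value in $(\max_\Sigma\Phi,t]$.

If the assertion were false, no $(m-1)$-cell would be attached, so $H_{m-1}(\Phi^t,\Phi^s)=0$. Then $\Sigma$ would be homologous in $\Phi^t$ to a cycle in $\Phi^s$, possibly zero. Since $\Phi^t$ misses $Z$ and $\Phi^s$ misses $B$, this contradicts linking.

**Step 4.** *Let $\Sigma$ link $Z$, and let $L$ be any $C^2$ function with $\max_\Sigma L<\min_ZL$. Then every compact convex set $C\supset Z$ contains a point $y$ that satisfies (2.2), (2.3) and $L(y)\le\max_\Sigma L$.*

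Multiplying $L$ by a cutoff function equal to one near $C\cup\Sigma$, we may assume that $\nabla L$ is bounded. Let $\chi$ be a convex $C^\infty$ function on $\mathbb R$ that is zero on $(-\infty,0]$ and positive elsewhere. Define

$$\beta(x)=\int_{\|w\|=1}\chi\Big(w^{\mathrm T}x-\max_{z\in C}w^{\mathrm T}z\Big)\,dw.$$

This function is smooth and convex, vanishes on $C$, and is positive outside $C$. If $\operatorname{dist}(x,C)\ge\eta>0$, convexity along the segment from $x$ to its projection on $C$ gives

$$\|\nabla\beta(x)\|\ \ge\ \frac{\beta(x)}{\operatorname{dist}(x,C)}\ \ge\ \frac1\eta\min_{\operatorname{dist}(z,C)=\eta}\beta(z)\ >\ 0. \tag{2.8}$$

Choose $C^\infty$ functions $\ell_k$ that converge to $L$ uniformly on bounded sets, and whose first and second derivatives converge to those of $L$ uniformly on $\mathbb R^n$. By Sard's theorem we may include in $\ell_k$ a linear term tending to zero, so that

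$$\Phi_k=\ell_k-k\beta$$

has only nondegenerate stationary points.

For each $\eta>0$ and all large $k$, (2.8) shows that $\|\nabla\Phi_k(x)\|\ge1$ whenever $\operatorname{dist}(x,C)\ge\eta$. Further, $\Phi_k\le\ell_k$ on $\Sigma$ and $\Phi_k=\ell_k$ on $Z$. Hence Step 3 applies for large $k$. It gives a stationary point $y_k$ of $\Phi_k$, of index $m-1$, with $\Phi_k(y_k)\le\max_\Sigma\ell_k$. Since $\operatorname{dist}(y_k,C)\to0$, we may assume that $y_k\to y\in C$.

The convexity of $\beta$ gives $\nabla^2\ell_k(y_k)\succeq\nabla^2\Phi_k(y_k)$. Thus $\operatorname{ind}\nabla^2\ell_k(y_k)\le m-1$, and (2.2) follows in the limit. Convexity also gives, for $x\in C$,

$$\nabla\ell_k(y_k)^{\mathrm T}(y_k-x)=k\nabla\beta(y_k)^{\mathrm T}(y_k-x)\ge k\beta(y_k)\ge0. \tag{2.9}$$

In the limit this is (2.3). Taking $x=y$ in (2.9) shows that $k\beta(y_k)\to0$. Therefore $L(y)=\lim\Phi_k(y_k)\le\max_\Sigma L$.

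**Conclusion.** Take the multiplier of Step 1, and suppose that (a) fails. Then the index is $m$, $m\le n$, $\alpha>0$ and (2.4) holds. If $m=n$, the unbounded closed convex set $K$ contains a half-line issuing from $0$, and $h$ omits it outside the bounded set $F$. So Step 2 with $G=h$ shows, in all cases, that $\partial D$ links $\Gamma$.

Global optimality gives $L=\alpha f\ge0$ on $\Gamma$, whereas $L<0$ on $\partial D$. Step 4 now gives (b). □

The next statement specializes the theorem to the trust region subproblem, and gives conditions under which the bound holds at the solution itself.

**Corollary 2.2.** (i) *Let $f$ be any $C^2$ function, let (1.4) be strictly feasible, and let $x^*$ minimize $f$ globally subject to (1.4). Then there are $\lambda,\mu\ge0$ and a feasible point $y$ such that*

$$\nabla f(x^*)+\lambda x^*+\mu A(A^{\mathrm T}x^*+c)=0,$$

$$\lambda(\Delta-\|x^*\|)=\mu(\xi-\|A^{\mathrm T}x^*+c\|)=0,$$

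*and $\nabla^2f(y)+\lambda I+\mu AA^{\mathrm T}$ has at most one negative eigenvalue.*

(ii) *In Theorem 2.1, case (a) holds if $\operatorname{ind}\nabla^2L$ is constant on the convex hull of $\Gamma$. This is so if $\nabla^2L$ is nonsingular there, or if $f$ and $h$ are quadratic.*

(iii) *Suppose that case (b) holds and that $\liminf_{\|x\|\to\infty}\|\nabla L(x)\|>0$. Then $L$ has a stationary point $y\in\mathbb R^n$ with $L(y)<L(x^*)$, at which the Hessian has at most $m-1$ negative and at least $m-1$ nonpositive eigenvalues.*

**Proof.** For (i), take $h(x)=\frac12(\|x\|^2-\Delta^2,\ \|A^{\mathrm T}x+c\|^2-\xi^2)$ and $K=(-\infty,0]^2$. If $\alpha$ were zero, $L$ would be convex and stationary at $x^*$ with value zero, although it is negative at a strictly feasible point. So we may scale $\alpha$ to one. The point $y$ is feasible because $F$ is convex.

Part (ii) is immediate, since a continuous family of nonsingular symmetric matrices has constant index on a connected set.

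For (iii), use mollifiers, a partition of unity and Sard's theorem to obtain functions $\ell_k$ with only nondegenerate stationary points that approximate $L$ as in Step 4, without any cutoff. For large $k$, Step 3 applies to $\ell_k$, $\partial D$ and $\Gamma$. The resulting stationary points have index $m-1$ and lie in a fixed ball. Any limit point has the stated properties. □

For quadratic $f$, part (i) is the content of Theorems 2.1 and 2.4 of Yuan (1990). The following examples show that the form of Theorem 2.1 is forced.

**Lemma 2.3.** (i) *For all $n\ge m\ge1$ there is a problem with a cubic objective and $m$ ball constraints whose global solution and normalized multiplier are unique, such that $\operatorname{ind}\nabla^2L(x^*)=m$ and $\operatorname{ind}\nabla^2L(x)\ge m-1$ for every $x$.*

(ii) *Condition (2.3) cannot be replaced by $\nabla L(y)=0$.*

(iii) *If $F$ is not convex, (2.2) may fail at every feasible point.*

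(iv) *Neither the boundedness of $F$ nor the condition for $m=n$ can simply be omitted.*

**Proof.** (i) Write $x=(u,v,t)\in\mathbb R^{m-1}\times\mathbb R^{n-m}\times\mathbb R$. Let the constraints be $h_i\le0$, where

$$h_m=\|x\|^2-1,\qquad h_i=h_m+2u_i\quad(i<m).$$

Define

$$L=\|v\|^2-\|u\|^2-t(1-t)^2,\qquad f=L-(m+1)\sum_{i=1}^mh_i.$$

Then $L=(1-t)(1+t^2)+h_m-2\|u\|^2$. On $F$ we have $2u_i^2\le2|u_i|\le|h_i|+|h_m|$, and therefore

$$f\ge(1-t)(1+t^2)+\sum_{i=1}^m|h_i|.$$

So $x^*=(0,0,1)$ is the only global solution. The constraint gradients are independent there and $\nabla L(x^*)=0$. Thus $L$ is the only Lagrangian, up to a positive factor. Its Hessian is

$$\operatorname{diag}(-2I_{m-1},\ 2I_{n-m},\ 4-6t),$$

which proves (i). In this example $y=(0,0,\frac13)$ is a second stationary point, of index $m-1$.

(ii) We use a function of Calvert and Vamanamurthy (1980),

$$L=-x_2^2-x_1^2(1+x_2)^3.$$

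Its only stationary point is the origin, where the Hessian is $-2I$. Take the constraints

$$h_1=\|x\|^2-x_1+5x_2\le0,\qquad h_2=\|x\|^2-5x_1-x_2\le0.$$

On $F$, the function $-(h_1+h_2)=|h_1|+|h_2|$ vanishes only at $0$ and $(3,-2)$. Near $0$ it is at least a positive multiple of $\|x\|$, while $L=O(\|x\|^2)$. Also $L(3,-2)=5>0$. Hence, for large $\tau$, the origin minimizes $f=L-\tau(h_1+h_2)$ on $F$. The constraint gradients are independent at the origin, so $L$ is the Lagrangian.

(iii) Let $n\ge2$, $h=\|x\|^2-1$, $K=\{0\}$ and $f=-h^2$. Every feasible point is a solution, with $\lambda=0$. On $F$ the Hessian of $f$ is $-8xx^{\mathrm T}$, which has index $1=m$.

(iv) Let $h(x)=x$ and $f=-\sum_i(\sqrt{1+x_i^2}+2x_i)$, with $K=(-\infty,0]^n$ or $K=\{0\}$. In both cases the solution is $0$ and the Lagrangian is $-\sum_i\sqrt{1+x_i^2}$, whose Hessian is negative definite everywhere. □

Although boundedness cannot be omitted, it can be exchanged for coercivity. Global optimality can also be weakened.

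**Theorem 2.4.** *There is a multiplier at $x^*$ satisfying (a) or (b) of Theorem 2.1 in each of the following situations, with the indicated change in the sets $C$.*

(i) *The point $x^*$ is a global solution, and $\bar\alpha f(x)+\bar\lambda^{\mathrm T}h(x)\to+\infty$ as $\|x\|\to\infty$, for some $\bar\alpha\ge0$ and $\bar\lambda\in\mathbb R^m$. Here $C$ is any compact convex set containing a sufficiently large ball about $x^*$.*

(ii) *We have $m<n$, the point $x^*$ is a local solution, the connected component $\Gamma_0$ of $\Gamma$ through $x^*$ is bounded, and $f\ge f(x^*)$ on $\Gamma_0$. Here $C$ is any compact convex set containing $\Gamma_0$.*

**Proof.** Normalize as before and take the multiplier of Step 1. We may suppose that (a) fails, so that (2.4) holds, and we scale $\alpha$ to one.

(i) The coercive function is $W=\bar\alpha L-\nu^{\mathrm T}h$, where $\nu=\bar\alpha\lambda-\bar\lambda$. Choose a unit vector $e\in\mathbb R^m$ with $\nu^{\mathrm T}e\ge0$. Choose $\rho$ so that $D\subset B_\rho$ and $W>0$ outside $B_\rho$. Define

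$$G(x)=h(x)-\max\{\|x\|-\rho,0\}\,(1+\|h(x)\|)\,e.$$

Then $G=h$ on $B_\rho$, and $e^{\mathrm T}G<0$ outside $B_{\rho+1}$. By Step 2, $\partial D$ links the zero set $Z$ of $G$.

A point of $Z\cap B_\rho$ lies in $\Gamma$, so $L\ge0$ there. At any other point of $Z$ we have $h=te$ with $t>0$, and hence $\bar\alpha L=W+t\nu^{\mathrm T}e>0$. Thus $L\ge0$ on $Z$, and Step 4 applies to every compact convex $C\supset B_{\rho+1}$.

(ii) We have $L\ge0$ on $\Gamma_0$, so it suffices to show that $\partial D$ links $\Gamma_0$. Suppose instead that $\partial D$ bounds a chain $\sigma$ in $\mathbb R^n\setminus\Gamma_0$.

A compact component of a locally compact Hausdorff space has a base of compact open neighbourhoods. Hence there is an open set $U\supset\Gamma_0$ such that $V=U\cap\Gamma$ is compact and misses $\sigma$. Excision and the map $h$ give a homomorphism

$$H_m(\mathbb R^n,\mathbb R^n\setminus V)\cong H_m(U,U\setminus V)\longrightarrow H_m(\mathbb R^m,\mathbb R^m\setminus\{0\}).$$

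Since $0$ is the only zero of $h$ in $D$, we can shrink $D$ into $U$ without changing its class or the degree. By (2.4), the image of this class is nonzero. But $D+\sigma$ is a cycle in $\mathbb R^n$, hence a boundary, and $\sigma$ misses $V$. So the class of $D$ is zero, a contradiction. □

For the strictly feasible quadratic subproblem with $n\ge3$, part (ii) gives Yuan's conclusion at every local solution that is best on its own component of $\Gamma$, whether or not it is a global solution.

When $\Gamma$ is a compact manifold of positive dimension, the number of constraints can be replaced by its codimension. The conclusion then holds for every $\lambda$, with a correction if $\nabla L(x^*)\ne0$.

**Theorem 2.5.** *Let $x^*$ be a global solution of (1.1)–(1.2). Suppose that $x^*\in M\subset\Gamma$, where $M$ is a compact $C^2$ submanifold of $\mathbb R^n$ without boundary, of codimension $r$ with $1\le r<n$. For any $\lambda\in\mathbb R^m$, put $L=f+\lambda^{\mathrm T}h$ and*

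$$\kappa=\sup_{x\in M\setminus\{x^*\}}\frac{2\nabla L(x^*)^{\mathrm T}(x-x^*)}{\|x-x^*\|^2}. \tag{2.10}$$

*Then $\kappa$ is finite, and the convex hull of $M$ contains a point $y$ with*

$$\operatorname{ind}\big(\nabla^2L(y)+\kappa I\big)\le r-1. \tag{2.11}$$

**Proof.** The point $x^*$ minimizes $L$ on $M$, so $\nabla L(x^*)$ is normal to $M$. The numerator in (2.10) is therefore $O(\|x-x^*\|^2)$, and $\kappa$ is finite. The function

$$\tilde L(x)=L(x)-\nabla L(x^*)^{\mathrm T}(x-x^*)+\tfrac\kappa2\|x-x^*\|^2$$

is stationary at $x^*$ and satisfies $\tilde L\ge L\ge\tilde L(x^*)$ on $M$. In particular $\nabla^2\tilde L(x^*)$ is positive semidefinite on the tangent space of $M$.

If (2.11) fails for $y=x^*$, this Hessian is negative definite on some $r$-dimensional subspace $N$. That subspace must be complementary to the tangent space. On a small disc $D\subset x^*+N$ centred at $x^*$, we have $\tilde L<\tilde L(x^*)$ except at the centre. Thus $D$ meets $M$ only at $x^*$, and does so transversally.

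If $\partial D$ bounded a chain in $\mathbb R^n\setminus M$, adding it to $D$ would give an $r$-cycle whose intersection number with $M$ is odd. This is impossible, because every such cycle bounds in $\mathbb R^n$. Hence $\partial D$ links $M$. Step 4, applied to $\tilde L$ with $r$ in place of $m$, completes the proof. □

For a Kuhn–Tucker multiplier we have $\kappa=0$. For instance, if a $p\times p$ matrix, $p\ge2$, is constrained by both $X^{\mathrm T}X=I$ and $XX^{\mathrm T}=I$, the bound is $\frac12p(p+1)-1$ although there are $p(p+1)$ equations. The constant (2.10) cannot be reduced in general: for $f=0$, $h=\|x\|^2-1$ and $K=\{0\}$, one finds $\nabla^2L+\kappa I=0$ for every $\lambda$.

## 3. Discussion

Under the hypotheses of Theorem 2.1, the saving of one negative eigenvalue comes from the topology of the set $\Gamma$. The role of quadratic functions is to carry the bound back from $y$ to $x^*$. For $m=1$ the existence of a point satisfying (2.2) is elementary, since one can minimize $L$ over a region enclosed by $\Gamma$. For $m=n$ one can minimize $L$ on a chord, once a second point of $\Gamma$ has been found. Morse theory enters for $1<m<n$, which includes the constraints (1.4) in three or more variables.

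The function

$$L(s,t)=\sum_{j=1}^m\big(e^{s_j}\cos t_j-s_j\big),\qquad (s,t)\in\mathbb R^{2m},$$

illustrates the difference from the quadratic case. It is stationary at the origin, and its Hessian is nonsingular of index $m$ everywhere. The Hessian changes sign when every $t_j$ is increased by $\pi$, so no direction has negative curvature at all points. Nevertheless, the proof of Theorem 2.5 shows that the origin does not minimize $L$ on any compact $m$-dimensional $C^2$ submanifold without boundary that passes through it.

The conditions obtained here are necessary, and we do not claim that they are sufficient. They give the following exclusion test, under the assumptions of Theorem 2.1 on $F$ and $K$. A point with a unique normalized multiplier is not a global solution if the Hessian of its Lagrangian has at least $m$ negative eigenvalues throughout the convex hull of $F$. The proofs do not provide an efficient method for computing $y$ or a better feasible point.
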